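\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On the Cubic Sharpness Bound for Sharpness-Aware Minimization:\\ A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) tends to select flat minima. Deng and Pang quantify this tendency by the bound $\lambda_{\max}\le\sqrt[3]{b\Gamma/(2\rho\eta^2)}$ on the top Hessian eigenvalue of a linearly stable minimum, for batch size $b$, learning rate $\eta$, radius $\rho$, and gradient-norm bound $\Gamma$. We prove their theorem as stated by computing the mean of one coordinate after one step. The proof needs no formula for the noise covariance and also covers the unapproximated mini-batch algorithm. It shows that the stated notion of stability is degenerate: it forces $\lambda_{\max}=0$. The cubic bound nevertheless has content. When $\Gamma$ is valid for all runs started near the minimum, the same computation gives $\lambda_{\max}^3\le2\Gamma/(\rho\eta^2)$ with no stability hypothesis, which implies the cubic bound for every $b\ge4$. One variance identity then gives versions for a single run, with the original constant and every batch size. Two examples show that boundedness of the loss cannot replace stability when $b\le2$.
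\end{abstract}

\section{Introduction}

The curvature of the loss at a minimum is a common guide to how well a trained network generalizes. Sharpness-Aware Minimization (SAM) \citep{foret} aims for low curvature by evaluating each gradient after an ascent step of length $\rho$. A basic question is how much curvature SAM can tolerate for given hyperparameters.

\citet{deng} answer with a cubic bound on the top Hessian eigenvalue of a linearly stable interpolating minimum. Their route follows the framework of \citet{wu22}. It splits the update into drift and noise, approximates the noise covariance under two further assumptions, and uses that covariance in a stability analysis of the expected loss. This leaves two questions:
\begin{itemize}
\item Is the covariance approximation needed for the theorem?
\item The stability definition comes from linear recursions, whereas the SAM perturbation keeps its length arbitrarily close to the minimum. How much of the bound depends on that definition?
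\end{itemize}

We answer both by following a single coordinate. When SAM starts on the top eigenvector, however close to the minimum, its first step has mean length at least $\eta\rho\lambda_{\max}$ in that direction. Comparing this with the stability condition proves the theorem. Comparing it with the gradient bound, and using the step-size limit $\eta\lambda_{\max}\le2$, gives a cubic bound that applies to minima of positive curvature.

Our contributions are the following:
\begin{itemize}
\item We prove the theorem of Deng and Pang in a few lines, including both of its inequalities and all batch sizes (Lemma~\ref{lem:step} and Theorem~\ref{thm:main}). The proof shows that its hypothesis holds only when the Hessian vanishes.
\item We give comparably short proofs of the cubic bound without that hypothesis, for all runs near the minimum (Theorem~\ref{thm:uniform}) and for a single run (Theorem~\ref{thm:single}). Neither is needed for Theorem~\ref{thm:main}.
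\item We show by example that the full statement fails once initializations close to the minimum are exempted from the stability condition. Any proof of it must therefore use them.
\end{itemize}

\section{Related Works}

\subsection{SAM and flat minima}
\citet{wu18} use linear stability to explain which minima SGD selects. \citet{wu22} measure stability by the expected loss and bound that loss from below by the contribution of the noise, whose covariance \citet{mori} approximate by a multiple of the Fisher matrix. \citet{zhou} carry this method over to unnormalized SAM. Their linearized update is linear in the weights, so the degeneracy found here does not affect it. \citet{deng} apply the same definition to normalized SAM. The arXiv text of that paper does not print the proof, so our comparison concerns the ingredients it lists. We know of no other proof of the theorem.

\subsection{Understanding SAM}
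It is well known that a fixed radius can keep SAM from settling at a minimum, and this is the idea behind our proof. \citet{bartlett} show that full-batch SAM on a convex quadratic typically approaches a two-cycle along the top eigenvector. \citet{si} prove that error terms of order $\rho^2$ are unavoidable for stochastic SAM. The computation closest to Lemma~\ref{lem:step} is Theorem~7 of \citet{adly}: on $\lambda w^2/2$ with $\eta=1/\lambda$, one step from any nonzero point produces a gradient of size $\rho\lambda$. \citet{long} derive an edge of stability that depends on the gradient norm from one full-batch step along the top eigenvector. Theorem~\ref{thm:single}(a) is a stochastic counterpart, and its proof retains only the noise term, as in \citet{wu22}. What we add is the mini-batch form of the one-step estimate and the consequences of these ideas for the cubic bound.

\section{Theoretical Evidence}

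\subsection{Background and Preliminaries}

\textbf{Notation and Setup.}
We work in the setting of \citet{deng}. A model is linearized at an interpolating minimum $\w^*=0$ and trained with the squared loss. If $J_i$ is its Jacobian at the $i$-th of $n$ samples and $H_i=J_i^\top J_i$, then
\[
\Loss(\w)=\tfrac12\w^\top H\w,\qquad H=\frac1n\sum_{i=1}^nH_i .
\]
In this model the Fisher matrix equals $H$. A batch $\B$ consists of $b$ indices drawn uniformly with replacement, and $H_\B=\frac1b\sum_{i\in\B}H_i$ has mean $H$.

Write $\lambda=\lambda_{\max}(H)$ and fix a unit vector $v$ with $Hv=\lambda v$. For iterates $\w_t$, put $g_t=\nabla\Loss(\w_t)=H\w_t$ and $z_t=v^\top\w_t$. Since $v^\top g_t=\lambda z_t$ and $H^2\preceq\lambda H$,
\begin{equation}\label{eq:compare}
\lambda^2z_t^2\le\|g_t\|^2\le2\lambda\Loss(\w_t).
\end{equation}
Norms are Euclidean or spectral, and $\E_t$ denotes expectation given $\w_0,\dots,\w_t$.

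\medskip\noindent\textbf{Sharpness-Aware Minimization.}
Let $\eta,\rho>0$. With independent batches $\B_t$, SAM on the linearized model is
\begin{equation}\label{eq:exact}
\w_{t+1}=\w_t-\eta H_{\B_t}\Big(\w_t+\rho\frac{H_{\B_t}\w_t}{\|H_{\B_t}\w_t\|}\Big).
\end{equation}
Deng and Pang approximate it by
\begin{equation}\label{eq:model}
\w_{t+1}=\w_t-\eta\Big(g_t+\rho\frac{Hg_t}{\|g_t\|}+\xi_t\Big),\qquad \E_t[\xi_t]=0 .
\end{equation}
As in \citet{si}, normalizing the zero vector gives zero.

\begin{assumption}\label{ass:grad}
The iterates satisfy $\sup_{t\ge0}\E\|g_t\|\le\Gamma<\infty$.
\end{assumption}

\begin{assumption}\label{ass:cov}
In Eq.~\eqref{eq:model}, $\xi_t=0$ when $g_t=0$, and otherwise
\[
\E_t[\xi_t\xi_t^\top]=\frac{2\Loss(\w_t)}{b}\,H\Big(I+\frac{\rho H}{\|g_t\|}\Big)^2 .
\]
\end{assumption}

\noindent\textbf{Remark.}
Assumption~\ref{ass:cov} is the covariance formula of \citet[Lemma~1]{deng}, which their theorem takes as a hypothesis. They motivate it by two qualitative conditions: the full gradient is negligible, and sample losses decouple from Jacobians. Theorems~\ref{thm:main} and~\ref{thm:uniform} use neither the formula nor these conditions, so they hold however the conditions are made precise.

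\subsection{Flatness bias of SAM}

The proof rests on one estimate.

\begin{lemma}[First step of SAM]\label{lem:step}
Let $\lambda>0$ and $\w_0=sv$ with $s>0$. Under either Eq.~\eqref{eq:exact} or Eq.~\eqref{eq:model},
\[
\E|z_1|\ge\eta\rho\lambda-s .
\]
\end{lemma}

\begin{proof}
Under Eq.~\eqref{eq:model}, $g_0=s\lambda v$, so $\E z_1=s-\eta\lambda(s+\rho)$. Under Eq.~\eqref{eq:exact},
\[
z_1=s-\eta s\,v^\top H_{\B_0}v-\eta\rho\|H_{\B_0}v\|\le s-\eta(s+\rho)\,v^\top H_{\B_0}v,
\]
and the right side has that same mean. In both cases $\E|z_1|\ge-\E z_1\ge\eta\rho\lambda-s$.
\end{proof}

\begin{definition}[Linear stability; \citealp{deng}]\label{def:stable}
The minimum $\w^*$ is linearly stable if, for some $C>0$, all initializations $\w_0$ in a neighborhood of $\w^*$ satisfy $\E\Loss(\w_t)\le C\,\E\Loss(\w_0)$ at all times $t\ge0$.
\end{definition}

\begin{theorem}[Cubic sharpness bound; \citealp{deng}, Theorem~1]\label{thm:main}
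Let $\w^*$ be linearly stable under Eq.~\eqref{eq:exact} or Eq.~\eqref{eq:model}, and let Assumption~\ref{ass:grad} hold. Then, for every $b\ge1$ and $t\ge0$,
\begin{equation}\label{eq:bound}
\lambda_{\max}\le\sqrt[3]{\frac{b\,\E\|\nabla\Loss(\w_t)\|}{2\rho\eta^2}}\le\sqrt[3]{\frac{b\Gamma}{2\rho\eta^2}} .
\end{equation}
In fact, $\lambda_{\max}=0$.
\end{theorem}

\begin{proof}
Suppose $\lambda>0$, and start at $\w_0=sv$ with $s>0$ small. Eq.~\eqref{eq:compare} and stability give $\lambda\,\E z_1^2\le2\,\E\Loss(\w_1)\le C\lambda s^2$, so $\E|z_1|\le\sqrt C\,s$. By Lemma~\ref{lem:step},
\[
\eta\rho\lambda\le(1+\sqrt C)\,s,
\]
which fails as $s\to0$. Hence $\lambda=0$, and the first inequality holds. The second is Assumption~\ref{ass:grad}.
\end{proof}

\noindent\textbf{Remark.}
This completes the proof of the theorem as stated. It also shows that Definition~\ref{def:stable} excludes every minimum with a nonzero Hessian. To obtain information about such minima, we drop the definition and compare Lemma~\ref{lem:step} with $\Gamma$.

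\begin{theorem}[Cubic bound without linear stability]\label{thm:uniform}
Under Eq.~\eqref{eq:model}, suppose that Assumption~\ref{ass:grad} holds with the same $\Gamma$ for all initializations in a neighborhood of $\w^*$. Then
\[
\eta\rho\lambda^2\le\Gamma,\qquad \eta\lambda\le2,\qquad\text{and hence}\qquad \lambda^3\le\frac{2\Gamma}{\rho\eta^2}.
\]
In particular, $\lambda_{\max}\le\sqrt[3]{b\Gamma/(2\rho\eta^2)}$ for every $b\ge4$.
\end{theorem}

\begin{proof}
Assume $\lambda>0$, and start at $sv$ with $s>0$ small. Eq.~\eqref{eq:compare} gives $\lambda\,\E|z_t|\le\Gamma$ for all $t$. Taking $t=1$, applying Lemma~\ref{lem:step}, and letting $s\to0$ yields $\eta\rho\lambda^2\le\Gamma$. Next, whenever $z_t\ne0$,
\begin{equation}\label{eq:mean}
\E_t[z_{t+1}]=-\Big(\eta\lambda-1+\frac{\eta\rho\lambda^2}{\|g_t\|}\Big)z_t .
\end{equation}
If $\eta\lambda>2$, this gives $\E|z_t|\ge(\eta\lambda-1)^ts\to\infty$, a contradiction. Multiplying the two bounds finishes the proof.
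\end{proof}

\noindent\textbf{Remark.}
The bound on $\lambda^3$ improves on the original by the factor $b/4$. The experiments of Deng and Pang use $32\le b\le512$. The supplementary material proves two extensions. First, Theorem~\ref{thm:uniform} also holds for the exact algorithm in Eq.~\eqref{eq:exact}. Second, its last assertion extends to $b=3$ if Assumption~\ref{ass:cov} holds and each of the runs has bounded expected loss.

\medskip
The factor $b$ and the constant $2$ in Eq.~\eqref{eq:bound} arise naturally when we follow a single run from an arbitrary starting point. Here we use the variance of $z_{t+1}$ in place of its mean.

\begin{theorem}[Cubic bound along one run]\label{thm:single}
Let $b\ge1$. Consider a run of Eq.~\eqref{eq:model} under Assumption~\ref{ass:cov}, with $g_t\ne0$ almost surely for all $t$. The first inequality in Eq.~\eqref{eq:bound} holds
\begin{enumerate}
\item[(a)] at every step $t$ for which $\E_t\Loss(\w_{t+1})\le\Loss(\w_t)$ almost surely;
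\item[(b)] at all sufficiently large $t$, if the noise is conditionally Gaussian;
\item[(c)] for any noise law, if $\E\|\nabla\Loss(\w_t)\|$ is replaced by $\liminf_{t\to\infty}(\E\|g_t\|^2)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $g_t\neq0$, we have $\lambda>0$. Put $\kappa=\eta^2\lambda^2/b$ and $r=\rho\lambda$. The inequality in question reads $\E\|g_t\|\ge2\kappa r$. By Assumption~\ref{ass:cov} and Eq.~\eqref{eq:compare}, the conditional variance of $\lambda z_{t+1}$ is
\begin{equation}\label{eq:var}
V_t=2\kappa\lambda\Loss(\w_t)\Big(1+\frac r{\|g_t\|}\Big)^2\ge\kappa\big(\|g_t\|+r\big)^2 .
\end{equation}

(a) Eq.~\eqref{eq:compare} gives $V_t\le2\lambda\,\E_t\Loss(\w_{t+1})\le2\lambda\Loss(\w_t)$. Hence $1\ge\kappa(1+r/\|g_t\|)^2\ge2\kappa r/\|g_t\|$, so $\|g_t\|\ge2\kappa r$ almost surely.

(b) A Gaussian variable of variance $V$ has mean absolute value at least $\sqrt{2V/\pi}$. Thus $\E\|g_{t+1}\|\ge\sqrt{2\kappa/\pi}\,(\E\|g_t\|+r)$, and $\gamma=\liminf_t\E\|g_t\|$ is positive. If $\gamma$ is finite, then $\gamma^2\ge(2\kappa/\pi)(\gamma+r)^2\ge(8/\pi)\kappa r\gamma$. In either case $\gamma>2\kappa r$.

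(c) We have $\E\|g_{t+1}\|^2\ge\E V_t\ge\kappa(\E\|g_t\|^2+r^2)$, so $\gamma=\liminf_t(\E\|g_t\|^2)^{1/2}$ is positive. If $\gamma$ is finite, then $\gamma^2\ge\kappa(\gamma^2+r^2)\ge2\kappa r\gamma$. In either case $\gamma\ge2\kappa r$.
\end{proof}

\subsection{Examples on the Scope of the Theory}

One might hope to keep all of Theorem~\ref{thm:main} while weakening Definition~\ref{def:stable} to boundedness of the expected loss. The following examples rule this out. Both are one-dimensional, have $\lambda=\rho=1$, and satisfy Eq.~\eqref{eq:model} and Assumption~\ref{ass:cov} exactly. The calculations are in the supplementary material.

\medskip\noindent\textbf{Batch size one.}
Take $\eta=0.9$ and $101$ samples, of which one hundred have $H_i=0.9$ and one has $H_i=11$. Run the exact algorithm. For every $b$, the expected loss is bounded uniformly over $t$ and $|w_0|\le5/4$. Thus the hypothesis of Theorem~\ref{thm:uniform} can hold at a minimum of positive curvature.

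For $b=1$, these runs satisfy Assumption~\ref{ass:grad} with $\Gamma=5/4$, and yet
\[
\frac{b\Gamma}{2\rho\eta^2}=\frac{125}{162}<1=\lambda^3 .
\]
For each $\delta>0$, the inequality of Definition~\ref{def:stable} holds on $\delta\le|w_0|\le5/4$ with some constant $C$. So initializations tending to $\w^*$ are indispensable to Theorem~\ref{thm:main}, even when the covariance formula is granted.

\medskip\noindent\textbf{Batch size two.}
Take $b=2$ and $\eta=5/4$, and choose two-point noise for which one outcome sends the iterate to the minimum, where it stays. For $|w_0|\le1$, the expected loss is bounded and Assumption~\ref{ass:grad} holds with $\Gamma=3/2$. However, $b\Gamma/(2\rho\eta^2)=24/25<\lambda^3$. This example concerns Eq.~\eqref{eq:model} only and uses our convention at $g_t=0$.

\section{Conclusions}

The cubic sharpness theorem of Deng and Pang follows from the mean of one SAM step along the top eigenvector, with no analysis of the noise. Its stability hypothesis admits only minima with zero Hessian. If that hypothesis is replaced by bounded expected loss, with $\Gamma$ common to all nearby initializations, then in their noise model the bound $\lambda_{\max}^3\le b\Gamma/(2\rho\eta^2)$ holds for all $b\ge3$ and can fail for $b\le2$. For $b\ge4$ the gradient bound alone suffices, even for the exact algorithm. All of these results concern the linearized model with squared loss. In that model $\Gamma$ itself depends on the hyperparameters, so a conclusion about the flatness of a trained network requires separate control of its gradients.

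\section*{Supplementary Material}

None of this material is used in the proofs of Theorems~\ref{thm:main}--\ref{thm:single}. Throughout, $a=\eta\lambda$.

\medskip\noindent\textbf{Theorem~\ref{thm:uniform} for the exact algorithm.}
Lemma~\ref{lem:step} gives $\eta\rho\lambda^2\le\Gamma$ as before, so it remains to exclude $a>2$. Suppose $a>2$. Some batch $\B$ has $v^\top H_\B v\ge\lambda$. Expanding $v$ in an eigenbasis of $H_\B$ produces a unit eigenvector $u$ with eigenvalue $\mu\ge\lambda$ and $u^\top v\ne0$. A step with this batch maps $cu$ to $(c-\eta\mu(c+\rho\sgn c))u$, and so multiplies $|c|$ by at least $a-1>1$.

Start at a small nonzero multiple of $u$, and put $K=\eta\rho\max_i\|H_i\|$. Let $A$ be the event that the first $T$ batches all equal $\B$. It has positive probability, and for large $T$ the value of $z_T$ on $A$ is a constant with $|z_T|>K/(a-2)$. For $t\ge T$, let $m_t=\E[z_t\mid A]$. The perturbation term in Eq.~\eqref{eq:exact} has norm at most $K$, so $|m_{t+1}|\ge(a-1)|m_t|-K$. Equivalently,
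\[
|m_{t+1}|-\frac K{a-2}\ge(a-1)\Big(|m_t|-\frac K{a-2}\Big).
\]
Hence $\E\|g_t\|\ge\lambda\Pr(A)|m_t|\to\infty$, contradicting Assumption~\ref{ass:grad}.

\medskip\noindent\textbf{Batch size three.}
In the setting of Theorem~\ref{thm:uniform}, add Assumption~\ref{ass:cov} and $\sup_t\E\Loss(\w_t)<\infty$ for each run. We claim that $a\le2b/(b+1)$. This is clear if $a\le1$. If $a>1$, then Eqs.~\eqref{eq:compare}, \eqref{eq:mean}, and~\eqref{eq:var} give
\[
\E_t[z_{t+1}^2]\ge\big((a-1)^2+a^2/b\big)z_t^2
\]
when $z_t\ne0$, and the inequality is trivial when $z_t=0$. On the run from $sv$, the sequence $\E z_t^2$ is bounded. Therefore $(a-1)^2+a^2/b\le1$, which is the claim. Multiplying by $\eta\rho\lambda^2\le\Gamma$ gives
\[
\lambda^3\le\frac4{b+1}\cdot\frac{b\Gamma}{2\rho\eta^2},
\]
and the first factor is at most $1$ for $b\ge3$.

\medskip\noindent\textbf{The first example.}
The numbers $H_i$ have mean $(90+11)/101=1$ and second moment $(81+121)/101=2$. Thus $h=H_{\B_t}$ is positive, with mean $1$ and variance $1/b$. The exact update is $w_{t+1}=w_t-\eta h(w_t+\sgn w_t)$. This is Eq.~\eqref{eq:model} with $\xi_t=(h-1)(w_t+\sgn w_t)$. For $w_t\neq0$ its conditional variance is $(|w_t|+1)^2/b$, as Assumption~\ref{ass:cov} requires. Moreover,
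\[
|w_{t+1}|\le|1-\eta h|\,|w_t|+\eta h,\qquad \E(1-\eta h)^2=0.01+0.81/b\le0.82 .
\]
Since $h$ is independent of $w_t$, Minkowski's inequality gives $(\E w_{t+1}^2)^{1/2}\le\sqrt{0.82}\,(\E w_t^2)^{1/2}+0.9\sqrt2$. The expected loss is therefore uniformly bounded. For $b=1$, we have $\E|1-\eta h|=(19+8.9)/101<0.28$. Hence $\E|w_{t+1}|\le0.28\,\E|w_t|+0.9$, and $\E|w_t|\le5/4$ follows by induction.

\medskip\noindent\textbf{The second example.}
Given $w_t=w\ne0$, Eq.~\eqref{eq:model} and Assumption~\ref{ass:cov} require $w_{t+1}$ to have mean and variance
\[
m=-\tfrac14(w+5\sgn w),\qquad \sigma^2=\tfrac{25}{32}(|w|+1)^2\ge\tfrac12m^2 .
\]
Put $q=m^2/(m^2+\sigma^2)\le2/3$. Let $w_{t+1}=m/q$ with probability $q$, and let $w_{t+1}=0$ otherwise. This law has the required moments, and
\[
\E|w_{t+1}|=\tfrac14\E|w_t|+\tfrac54\Pr(w_t\ne0)\le\tfrac14\E|w_t|+\tfrac54\big(\tfrac23\big)^t .
\]
For $|w_0|\le1$ this gives $\E|w_1|\le3/2$. Since $3/8+5/6<3/2$, the same bound holds at all later times. Finally, $m^2+\sigma^2$ is a quadratic in $|w|$ with leading coefficient $27/32$. It is therefore at most $\frac78w^2+D$ for an absolute constant $D$, so $\E w_t^2$ is bounded.

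\end{document}
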